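\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\title{A short proof of the turnpike property for hierarchical Cucker--Smale control problems: one Lyapunov function for all levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herty and Zhou proved exponential turnpike estimates for the optimal control of a Cucker--Smale particle system, its mean field equation and two hydrodynamic closures. We obtain the four estimates from one energy inequality and one Lyapunov function, without a mean field limit or an iteration in time. As in the original proof, sufficiently regular optimal solutions and solutions under a linear feedback are assumed to exist. The kernel is bounded and symmetric. It is either nonnegative, or its negative part is dominated by an admissible feedback gain. The constants are explicit and valid for every time horizon.
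\end{abstract}

\noindent\textbf{Keywords:} {\small Exponential turnpike property, Cucker--Smale model, moment closure, Lyapunov function, optimal control}

\medskip
\noindent\textbf{AMS subject classification:} {\small 93C20, 35Q89, 93D30}

\section{Introduction}

This note is about steering a population of aligning particles to a prescribed velocity $\bar v$ at quadratic cost. The population may be described by ordinary differential equations, by a kinetic equation, or by the Euler equations with or without pressure. Herty and Zhou \cite[Theorem 4.1]{HZ} showed that, in each description, the mean square distance of the optimal velocities from $\bar v$ decays exponentially, uniformly in the horizon and in the number of particles. Our aim is a short proof of their theorem.

The uncontrolled hierarchy and its energy dissipation go back to Ha and Tadmor \cite{HT}, and the mean field limit of the control problem to Fornasier and Solombrino \cite{FS}. Turnpike theory is surveyed in \cite{TZ}. For first-order particle systems, Gugat, Herty and Segala \cite{GHS} bounded the optimal cost by the cost of a feedback, which is called the cheap control property. In \cite{HZ1} such a bound is iterated over time intervals to give exponential decay; see \cite{EGPZ} for an earlier iteration of this kind. More recently, cheap control has been applied to gas networks \cite{GHSZ}, and smooth mean field problems have been treated through optimality conditions and Riccati theory \cite{BCST}.

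The only earlier proof of the hierarchical theorem that we know is the one in \cite{HZ}. It establishes cheap control and a growth bound level by level, combines them by induction over time intervals, and reaches the kinetic level through the limit theorem of \cite{FS}. This takes ten lemmas.

Our approach rests on two observations. First, the two controls of the Euler system are the moments of a single kinetic control that is affine in $v$, and the modified Euler cost of \cite{HZ} is \emph{exactly} its kinetic cost. Hence the four problems have the same cost, the same feedback and the same energy inequality, and only one of them has to be analysed. Second, the function
$$
\text{energy at time } t\ +\ \text{constant}\times\text{cost remaining after time } t
$$
satisfies $L'\le-\alpha L$ along an optimal solution. This one inequality replaces the growth bounds and the induction.

The feedback, and the comparison with it, are taken from \cite{HZ}. The possibility of a direct estimate at the kinetic level is mentioned in \cite[Section 4.2]{HZ} and \cite[Remark 4.1]{HZ1}. Adding a storage function to the optimal cost to obtain a Lyapunov function is an idea from discrete-time model predictive control, due to Grimm, Messina, Tuna and Teel \cite{GMTT}. Differentiating a tail integral is also classical in stabilization theory \cite{K}. No result of these works is used without proof.

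Section \ref{S2} recalls the four problems, writes them in a common form and states the assumptions. Section \ref{S3} contains the energy inequality and the cheap control property. The turnpike estimate is Theorem \ref{main} in Section \ref{S4}.

\section{The hierarchy of control problems}\label{S2}

Fix $T>0$, $\lambda>0$, $\bar v\in\R^D$ and a Borel kernel with $\Psi(x,y)=\Psi(y,x)$ and $|\Psi|\le C_\Psi$. Solutions are always understood to have finite cost. A solution is optimal if it has the least cost among all admissible controls and associated solutions with the same initial data.

\subsection{Control problems for the particle system and the mean field equation}

The admissible set $\mathcal F$ consists of the Carath\'eodory functions $f:[0,T]\times\R^{2D}\to\R^D$ with $|f(t,0)|+\|f(t,\cdot)\|_{Lip}\le C_B$ for almost every $t$, where $C_B>0$. The particle problem is to minimize
\begin{equation}\label{P}
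\begin{gathered}
\frac1N\sum_{i=1}^N\int_0^T|v_i-\bar v|^2+\lambda|f(t,x_i,v_i)|^2\,dt\qquad\text{subject to}\\
x_i'=v_i,\qquad v_i'=\frac1N\sum_{j=1}^N\Psi(x_i,x_j)(v_j-v_i)+f(t,x_i,v_i).
\end{gathered}
\end{equation}

For a probability measure $\mu_0$ with $\int|v|^2d\mu_0<\infty$, the mean field problem is to minimize
\begin{equation}\label{M}
\begin{gathered}
\int_0^T\!\!\int|v-\bar v|^2+\lambda|f|^2\,d\mu_t\,dt\qquad\text{subject to}\\
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big((A+f)\mu\big)=0,
\end{gathered}
\end{equation}
where $A(t,x,v)=\int\Psi(x,y)(v_*-v)\,d\mu_t(y,v_*)$. Here the $\mu_t$ are probability measures, and the equation means that, for all $t$ and all $\phi\in C_c^\infty(\R^{2D})$,
\begin{equation}\label{weak}
\int\phi\,d\mu_t-\int\phi\,d\mu_0=\int_0^t\!\!\int v\cdot\nabla_x\phi+(A+f)\cdot\nabla_v\phi\;d\mu_s\,ds.
\end{equation}
By the chain rule, the empirical measure $\frac1N\sum_i\delta_{(x_i,v_i)}$ of a solution of \eqref{P} satisfies \eqref{weak}.

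\subsection{Control problems for the hydrodynamic equations}

The interaction terms are
\begin{align*}
Q_1(x)&=\int\Psi(x,y)\rho(x)\rho(y)\,[u(y)-u(x)]\,dy,\\
Q_2(x)&=\int\Psi(x,y)\rho(x)\rho(y)\,[u(x)\cdot u(y)-E(x)-E(y)]\,dy.
\end{align*}

\paragraph{Type I (pressure-less equations).} Minimize, over $f_H(t,x)$,
\begin{equation}\label{H1}
\begin{gathered}
\int_0^T\!\!\int\rho|u-\bar v|^2+\lambda\rho|f_H|^2\,dx\,dt\qquad\text{subject to}\\
\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad
\partial_t(\rho u)+\nabla\cdot(\rho u\otimes u)=Q_1+\rho f_H.
\end{gathered}
\end{equation}

\paragraph{Type II (Euler equations).} Put $e=E-|u|^2/2$, $p=2\rho e/D$ and $G=\rho|F_1|^2+\frac{\rho}{2e}(F_2-u\cdot F_1)^2$. Minimize, over $F_1(t,x)$ and $F_2(t,x)$,
\begin{equation}\label{H2}
\begin{gathered}
\int_0^T\!\!\int\rho|u-\bar v|^2+2\rho e+\lambda G\,dx\,dt\qquad\text{subject to}\\
\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad
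\partial_t(\rho u)+\nabla\cdot(\rho u\otimes u+pI)=Q_1+\rho F_1,\\
\partial_t(\rho E)+\nabla\cdot(\rho Eu+pu)=Q_2+\rho F_2.
\end{gathered}
\end{equation}

We keep only the following part of the regularity used in \cite{HZ}. The equations hold weakly. The conserved densities are continuous in time with values in $L^1$ and vanish outside a ball, which may depend on $T$. We have $\rho\ge0$ and, for Type II, $e>0$ where $\rho>0$. For Type I, $u$ is regular enough for $u$ and $|u|^2$ to serve as test functions, as they do in \cite[Lemma 3.3]{HZ}.

\subsection{A common formulation}

We attach to every solution a measure $\mu_t$ on $\R^{2D}$ and a field $f(t,x,v)$. For \eqref{M} they are given, and for \eqref{P} we take the empirical measure. For Type I we take $\mu_t=\rho\,dx\,\delta_u(dv)$ and $f=f_H$. For Type II, $\mu_t$ is the Maxwellian with density $\rho$, mean $u$ and temperature $2e/D$, and
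\begin{equation}\label{lift}
f=F_1+\frac{F_2-u\cdot F_1}{2e}\,(v-u).
\end{equation}
Write $\langle\cdot\rangle$ for the Maxwellian average in $v$. Since $\langle v-u\rangle=0$ and $\langle|v-u|^2\rangle=2e$, we have
\begin{equation}\label{mom}
\begin{gathered}
\langle f\rangle=F_1,\qquad\langle v\cdot f\rangle=F_2,\qquad\rho\langle|f|^2\rangle=G,\\
\langle|v-\bar v|^2\rangle=|u-\bar v|^2+2e.
\end{gathered}
\end{equation}
Therefore the cost in all four problems is $\int_0^T\ell\,dt$, where
$$
\cE(t)=\int|v-\bar v|^2\,d\mu_t,\qquad\ell(t)=\cE(t)+\lambda\int|f|^2\,d\mu_t.
$$
Moreover, the feedback
\begin{equation}\label{fb}
f=-\beta(v-\bar v)\qquad\mu_t\text{-almost everywhere}
\end{equation}
makes sense at every level. It is given by $f_H=-\beta(u-\bar v)$ for Type I, and by $F_1=-\beta(u-\bar v)$, $F_2=u\cdot F_1-2\beta e$ for Type II.

Let $M$ be the total mass of $\mu_t$, which is conserved, and set
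$$
\kappa=M\sup_{x,y}\max\{-\Psi(x,y),0\}.
$$
Thus $\kappa=0$ for nonnegative kernels. We call $\beta$ an \emph{admissible gain} if $\beta>\kappa$ and, for problems \eqref{P} and \eqref{M}, also $\beta(1+|\bar v|)\le C_B$. The last condition says that \eqref{fb} lies in $\mathcal F$. Admissible gains always exist if $\Psi\ge0$, and they exist for every kernel at the hydrodynamic level.

\begin{assumption}[Existence of solutions]\label{ass}
The problem has an optimal solution. For some admissible gain $\beta$ and each $a\in[0,T)$, the equations with the feedback \eqref{fb} have a solution on $[a,T]$ that starts from the optimal state at time $a$.
\end{assumption}

\begin{remark}
This asks for nothing beyond what is used in \cite{HZ}. Solvability under the feedback is not listed in the theorem there, but it is taken for granted in the proofs of Lemmas 3.1, 3.4 and 3.6. For \eqref{P} and \eqref{M} it is implicit in minimizing over all of $\mathcal F$. For \eqref{H1} and \eqref{H2} it is a genuine hypothesis, which neither \cite{HZ} nor this note verifies. The proofs in \cite{HZ} also use that $\Psi\ge0$ and that the gain $\lambda^{-1/2}$ is admissible. We need only some admissible gain, and Remark \ref{sign} shows that this requirement cannot simply be dropped.
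\end{remark}

\section{Energy inequality and cheap control property}\label{S3}

The next lemma is the only place where the form of the equations matters.

\begin{lemma}[Energy inequality]\label{energy}
For any solution of \eqref{P}, \eqref{M}, \eqref{H1} or \eqref{H2}, optimal or not, $\cE$ is absolutely continuous and, almost everywhere,
\begin{equation}\label{en}
\cE'\le2\kappa\,\cE+2\int(v-\bar v)\cdot f\,d\mu_t.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D=\iint\Psi(x,y)|v-v_*|^2\,d\mu_t(x,v)\,d\mu_t(y,v_*)$. Since
$$
\iint|v-v_*|^2\,d\mu_t\,d\mu_t=2M\cE-2\Big|\int(v-\bar v)\,d\mu_t\Big|^2\le2M\cE,
$$
we have $-\mathcal D\le2\kappa\cE$. So it suffices to prove, in time-integrated form,
\begin{equation}\label{id}
\cE'=2\int(v-\bar v)\cdot(A+f)\,d\mu_t=-\mathcal D+2\int(v-\bar v)\cdot f\,d\mu_t.
\end{equation}
The second equality follows by exchanging $(x,v)$ and $(y,v_*)$. All terms are integrable in time, because finite cost and $|\Psi|\le C_\Psi$ put $v-\bar v$, $f$ and $A$ in $L^2(d\mu_t\,dt)$.

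\emph{Particles and mean field.} Take $\phi=|v-\bar v|^2$ in \eqref{weak}. To justify this, let $\chi$ be a smooth, radially nonincreasing cutoff equal to $1$ near $0$, and put $\phi_R=\phi\,\chi(x/R^4)\,\chi((v-\bar v)/R)$ for $R\ge1$. Then $\phi_R\uparrow\phi$, $|v\cdot\nabla_x\phi_R|\le c/R$ and $|\nabla_v\phi_R|\le c|v-\bar v|$. Monotone convergence applies on the left of \eqref{weak} and dominated convergence on the right.

\emph{Type I.} Test the mass equation with $|\bar v|^2-|u|^2$ and the momentum equation with $2(u-\bar v)$, and add. The terms with derivatives of the test functions cancel, since $\partial|u|^2=2u\cdot\partial u$. What remains is $\cE'=2\int(u-\bar v)\cdot(Q_1+\rho f_H)\,dx$, which is \eqref{id}.

\emph{Type II.} Here $\cE=\int2\rho E-2\bar v\cdot\rho u+|\bar v|^2\rho\,dx$. Symmetry gives $\int Q_1\,dx=0$, and $\langle|v|^2\rangle=2E$ gives $2\int Q_2\,dx=-\mathcal D$. Integrating the three equations in $x$ therefore yields $\cE'=-\mathcal D+2\int\rho(F_2-\bar v\cdot F_1)\,dx$, which is \eqref{id} by \eqref{mom}.
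\end{proof}

\begin{lemma}[Cheap control]\label{cheap}
Under Assumption \ref{ass}, the optimal solution satisfies, for $0\le a\le T$,
$$
\int_a^T\ell\,dt\le K\cE(a),\qquad K=\frac{1+\lambda\beta^2}{2(\beta-\kappa)}.
$$
\end{lemma}

\begin{proof}
Follow the optimal solution up to time $a$ and then switch to \eqref{fb}. This is an admissible competitor, which we mark by a tilde. On $[a,T]$, \eqref{en} gives $\widetilde\cE'\le-2(\beta-\kappa)\widetilde\cE$, so $\widetilde\ell=(1+\lambda\beta^2)\widetilde\cE\le-K\widetilde\cE'$. By optimality, $\int_a^T\ell\,dt\le\int_a^T\widetilde\ell\,dt\le K\cE(a)$.
\end{proof}

\section{The exponential turnpike property}\label{S4}

\begin{theorem}\label{main}
Consider any of the four problems, with solutions understood as in Section \ref{S2}, and let Assumption \ref{ass} hold. With $K$ as in Lemma \ref{cheap}, put
$$
b=2\kappa+\lambda^{-1/2},\qquad C=1+2bK,\qquad\alpha=b/C.
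$$
Then the optimal solution satisfies
\begin{equation}\label{tp}
\cE(t)+2b\int_t^T\ell\,ds\le C\,\mathrm e^{-\alpha t}\,\cE(0)\qquad\text{for all }t\in[0,T].
\end{equation}
In particular $\cE(t)\le C\mathrm e^{-\alpha t}\cE(0)$, where
\begin{itemize}
\item[(1)] $\cE=\frac1N\sum_{i=1}^N|v_i-\bar v|^2$ for the particle system \eqref{P};
\item[(2)] $\cE=\int|v-\bar v|^2\,d\mu_t$ for the mean field problem \eqref{M};
\item[(3a)] $\cE=\int\rho|u-\bar v|^2\,dx$ for the pressure-less equations \eqref{H1};
\item[(3b)] $\cE=\int\rho|u-\bar v|^2+2\rho e\,dx$ for the Euler equations \eqref{H2}.
\end{itemize}
The constants depend only on $\lambda$, $\beta$ and $\kappa$, and not on $N$, $T$ or the level.
\end{theorem}

\begin{proof}
Let $L(t)$ be the left side of \eqref{tp}. It is absolutely continuous, and $L\le C\cE$ by Lemma \ref{cheap}. From \eqref{en} and
$$
2(v-\bar v)\cdot f\le\lambda^{-1/2}\big(|v-\bar v|^2+\lambda|f|^2\big)
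$$
we get $\cE'\le b\ell$. Hence, almost everywhere,
$$
L'=\cE'-2b\ell\le-b\ell\le-b\,\cE\le-\alpha L.
$$
It follows that $L(t)\le\mathrm e^{-\alpha t}L(0)\le C\mathrm e^{-\alpha t}\cE(0)$.
\end{proof}

\begin{remark}
In the setting of the proofs in \cite{HZ}, namely $\Psi\ge0$ and $\beta=\lambda^{-1/2}$, we have $K=\sqrt\lambda$ and
$$
\cE(t)\le3\exp\Big(-\frac{t}{3\sqrt\lambda}\Big)\cE(0)
$$
at all levels. The horizon need not be large, and \eqref{tp} also bounds the remaining control effort. In case (2), $\mu_0$ need not have compact support, and the optimal solution need not be a limit of particle optimizers.
\end{remark}

\begin{remark}\label{sign}
Case (1) fails if the negative part of $\Psi$ is unrestricted relative to $C_B$. Take $D=1$, $N=2$ and $\Psi\equiv-(2C_B+2)$. Let $z=x_1-x_2$ and $w=v_1-v_2$, with $z(0)=0$ and $w(0)=1$. For every $f\in\mathcal F$,
$$
z'=w,\qquad w'\ge(2C_B+2)w-C_B(|z|+|w|).
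$$
While $|z|<w$ we have $w'\ge2w$, so $w-|z|$ increases and the inequality $|z|<w$ persists. Thus $\cE(t)\ge w(t)^2/4\ge\mathrm e^{4t}/4$ for every admissible control.
\end{remark}

\section{Conclusion}

The affine control \eqref{lift} gives the particle, kinetic and hydrodynamic problems a common cost and a common energy inequality. Given an admissible gain and the existence hypotheses already used in \cite{HZ}, the four turnpike estimates then follow from a single differential inequality. The existence of optimal and feedback solutions for the hydrodynamic equations is not addressed here.

\begin{thebibliography}{99}

\bibitem{BCST} B.~Bonnet-Weill, G.~Colombo, D.~Shishmintsev and E.~Tr\'elat, \emph{Exponential turnpike theorems for nonlinear deterministic meanfield optimal control problems}, arXiv:2603.23303, 2026.

\bibitem{EGPZ} C.~Esteve-Yag\"ue, B.~Geshkovski, D.~Pighin and E.~Zuazua, \emph{Turnpike in Lipschitz-nonlinear optimal control}, arXiv:2011.11091, 2020.

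\bibitem{FS} M.~Fornasier and F.~Solombrino, \emph{Mean-field optimal control}, ESAIM Control Optim. Calc. Var. 20 (2014), 1123--1152.

\bibitem{GMTT} G.~Grimm, M.~J.~Messina, S.~E.~Tuna and A.~R.~Teel, \emph{Model predictive control: for want of a local control Lyapunov function, all is not lost}, IEEE Trans. Automat. Control 50 (2005), 546--558.

\bibitem{GHSZ} M.~Gugat, M.~Herty, M.~Schuster and Y.~Zhou, \emph{Optimal nodal control and the exponential turnpike property for the flow in gas networks}, arXiv:2609.26572, 2026.

\bibitem{GHS} M.~Gugat, M.~Herty and C.~Segala, \emph{The turnpike property for mean-field optimal control problems}, arXiv:2303.02005, 2023.

\bibitem{HT} S.-Y.~Ha and E.~Tadmor, \emph{From particle to kinetic and hydrodynamic descriptions of flocking}, Kinet. Relat. Models 1 (2008), 415--435.

\bibitem{HZ1} M.~Herty and Y.~Zhou, \emph{Exponential turnpike property for particle systems and mean-field limit}, arXiv:2406.17127, 2024.

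\bibitem{HZ} M.~Herty and Y.~Zhou, \emph{Turnpike property for hierarchical optimal control problems: from particle systems to hydrodynamic equations}, arXiv:2510.15401, 2025.

\bibitem{K} V.~Komornik, \emph{Exact Controllability and Stabilization: The Multiplier Method}, Masson and Wiley, 1994.

\bibitem{TZ} E.~Tr\'elat and E.~Zuazua, \emph{Turnpike in optimal control and beyond: a survey}, arXiv:2503.20342, 2025.

\end{thebibliography}

\end{document}
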